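# Exact Asymptotic Minimax Risk in Heavy-Tailed Generalized Pareto Models with Rescaled Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimally-robust estimators of Ruckdeschel and Horbenko for the generalized Pareto distribution guard against arbitrary outliers, and their maximal bias grows linearly in the contamination rate $\varepsilon$. We determine how much can be gained if the outliers are genuine observations multiplied by arbitrary independent factors, as when amounts are recorded in a wrong unit. The threshold is known, shape $\xi>0$ and scale range over a compact rectangle, and all estimators compete.

If $\sqrt n\,\varepsilon\to\infty$ and $\varepsilon$ stays bounded away from $1$, the minimax root mean squared error for $\xi$, in units of $\xi^2$, is asymptotically equal to
$$\frac{\log\big(1/(1-\varepsilon)\big)}{2\log\log(\sqrt n\,\varepsilon)}.$$
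It is exactly halved if the factors are known to be at least one. With a correspondingly standardized loss, the same constants hold for joint estimation of shape and scale, where unrestricted factors require $\varepsilon\le\bar\varepsilon<1/2$. The gain is therefore unbounded, but only an iterated logarithm. Over this range of radii, the best efficiency attainable without knowing $\varepsilon$ tends to $1/4$. Finally, for arbitrary radii, the shape can be estimated uniformly consistently if and only if $1-\varepsilon=(\log n)^{-o(1)}$.

*MSC 62F35, 62C20, 62G32*

## 1 Introduction

This paper is about the limits of robust estimation in generalized Pareto distributions (GPDs). Motivated by operational risk, Ruckdeschel and Horbenko (2013), henceforth RH, derive three estimators of shape and scale. Among asymptotically linear estimators (ALEs) on gross error neighborhoods of radius $r/\sqrt n$, their MBRE has least maximal bias, their OMSE has least maximal mean squared error (MSE), and their RMXE has the best efficiency for unknown $r$. The standardized maximal MSE of all three grows like $r^2$.

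These neighborhoods admit any outlier distribution, which may seem too cautious for loss data. A misplaced decimal point or a wrong currency merely rescales a genuine loss. A loss booked from a riskier business line is again roughly generalized Pareto. We show that these two mechanisms generate the same neighborhoods, and we find the exact asymptotic minimax risk on them.

**Literature:** Robust GPD estimators are also studied by Dupuis (1998), Peng and Welsh (2001), and Ruckdeschel and Horbenko (2012). The optimality theory behind RH is due to Rieder (1994) and, for unknown radius, to Rieder et al. (2008). Under arbitrary contamination, a bias of order $\varepsilon$ is unavoidable in smooth models; see Donoho and Liu (1988) and He and Simpson (1993).

Contamination by rescaled copies of the ideal law goes back to Tukey (1960). After taking logarithms it becomes mean-shift contamination. For a Gaussian ideal law, Cai and Jin (2010) treat smoothly distributed shifts. For arbitrary shifts and $n^{-1/2}\ll\varepsilon\le1/4$, Kotekal and Gao (2024) obtain minimax errors of order $\varepsilon/\log^{1/2}(n\varepsilon^2)$ for the mean and $\varepsilon/\log(n\varepsilon^2)$ for the variance. For nonnegative shifts, Carpentier et al. (2021) obtain order $\varepsilon/\log^{3/2}(n\varepsilon^2)$ for the mean. These results hold up to constant factors. Diakonikolas et al. (2026) determine, up to a power, the sample size needed to estimate the location of a general but known ideal law.

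Ishwaran (1996, 1999) shows that the structural parameter of various semiparametric mixtures cannot be estimated at rate $\sqrt n$. We know of no earlier minimax rate for the GPD shape under rescaling errors.

We borrow several techniques. Moment matching through the Hahn–Banach theorem follows Lepski et al. (1999) and Carpentier et al. (2021). Characteristic functions are the main tool of Cai and Jin, Kotekal and Gao, and Diakonikolas et al. Bounding a modulus of continuity by complex interpolation is in the spirit of Polyanskiy et al. (2017). The passage from such a modulus to minimum distance estimators is that of Donoho and Liu (1988).

**Considered estimators:** Our lower bounds apply to all estimators. They are attained by three minimum distance estimators, a plain, a tilted, and a penalized one. The estimators of RH serve as competitors.

**Contribution of this article:** For positive shape, compact parameter sets, and radii bounded as in Assumption (A) below, Theorem 3.1 gives the minimax MSE with its constant whenever $\sqrt n\,\varepsilon\to\infty$. On the smaller neighborhoods, OMSE and RMXE keep their full asymptotic MSE (Proposition 4.2). As $r\to\infty$, they can hence be improved there by a factor of order $(\log\log r)^2$, and by no more. Theorem 3.2 finds the contamination level at which consistent estimation of the shape ends. Theorem 3.3 shows that, at large radii, not knowing the radius costs exactly a factor $4$ in MSE. If mixtures of exponential distributions are admitted as outliers too, even the iterated logarithm is lost (Proposition 2.2).

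All this rests on a special feature of the GPD. On log-scale, raising the shape adds an infinitely divisible variable, so we can match moments of Lévy measures instead of mixing distributions.

**Structure of the paper:** Section 2 sets up the model and its neighborhoods. Section 3 states the main results. Section 4 defines the estimators and compares them with those of RH, and Section 5 concludes. Appendix A states the two propositions on which the theorems rest. All proofs are in Appendix B.

## 2 Model Setting

### 2.1 Generalized Pareto Distribution

The threshold is known and set to $0$. For shape $\xi>0$ and scale $\beta>0$, the ideal c.d.f. is
$$F_\theta(x)=1-(1+\xi x/\beta)^{-1/\xi},\qquad x>0,\qquad\theta=(\xi,\log\beta).$$
We also use the coordinates
$$\alpha=1/\xi,\qquad\tau=\log(\beta/\xi),\qquad\text{so that}\quad\theta=(1/\alpha,\ \tau-\log\alpha).$$
The parameter ranges over a compact rectangle $\Theta\subset(0,\infty)\times\mathbb R$ with nonempty interior, which may be arbitrarily small. The range of $\alpha$ is written $[a_-,a_+]$.

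Positive constants $c,C$ may change from line to line. They depend only on $\Theta$ and, where it is imposed, on the radius bound $\bar\varepsilon$.

**Lemma 2.1.**

(a) *If $X\sim F_\theta$, then $\log X=\tau+W_\alpha$, where $W_\alpha$ has density and characteristic function*
$$g_\alpha(x)=\alpha e^x(1+e^x)^{-\alpha-1},\qquad\varphi_\alpha(t)=\Gamma(1+it)\Gamma(\alpha-it)/\Gamma(\alpha).$$

(b) *Let $0<\alpha_1\le\alpha_0$. Then $W_{\alpha_1}$ is distributed as $W_{\alpha_0}+Y$ with an independent $Y\ge0$. For $\operatorname{Re}z\ge0$ we have $\mathrm E\,e^{-zY}=e^{-\Omega(z)}$, where*
$$\Omega(z)=\int_0^\infty(1-e^{-zy})\,\Pi(dy),\qquad\Pi(dy)=\frac{\int_{\alpha_1}^{\alpha_0}e^{-ay}\,da}{1-e^{-y}}\,dy.$$

(c) *If moreover $\alpha_0,\alpha_1\in[a_-,a_+]$ and $\delta=\alpha_0-\alpha_1$, then*
$$|\varphi_{\alpha_0}(t)|\ge ce^{-\pi|t|},\qquad|\Omega(z)-\delta\log(1+z)|\le C\delta,\qquad\Pi(dy)\le\delta e^{-a_-y}\Big(1+\frac1y\Big)dy.\tag{2.1}$$

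### 2.2 Deviations from the Ideal Model: Rescaled Outliers

For $0\le\varepsilon<1$, let $\mathcal U_1(\theta,\varepsilon)$ be the set of laws of
$$X=e^VX^{\rm id},\qquad X^{\rm id}\sim F_\theta,\qquad V\text{ independent of }X^{\rm id},\qquad P(V\ne0)\le\varepsilon.\tag{2.2}$$
Nothing else is assumed about $V$. Let $\mathcal U_2(\theta,\varepsilon)$ be the subset obtained with $V\ge0$, where errors can only inflate an observation. We treat both cases together and write $q\in\{1,2\}$ for the index.

The observations $X_1,\dots,X_n$ are independent. Their laws lie in $\mathcal U_q(\theta,\varepsilon)$ and may differ from one another. Our lower bounds use only identically distributed samples.

Both sets are convex and contained in the gross error neighborhood of radius $\varepsilon$. By Lemma 2.1(b), $\mathcal U_1(\theta,\varepsilon)$ consists precisely of the laws $(1-\varepsilon)F_\theta+\varepsilon G$, where $G$ is any mixture of GPDs with arbitrary scales and shapes at least $\xi$. Some restriction on the shapes is essential:

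**Proposition 2.2.** *For all $\xi,\beta>0$ and $\varepsilon\in(0,1)$ there is a mixture $G$ of exponential distributions with*
$$F_{(\xi/(1-\varepsilon),\,\log\beta)}=(1-\varepsilon)F_{(\xi,\,\log\beta)}+\varepsilon G.$$

With such outliers, and at any sample size, every shape estimator has root MSE at least $\xi\varepsilon/(2-2\varepsilon)$ for one of these two parameter values.

## 3 Robust Statistics

### 3.1 Local Robustness: Maximal MSE

For an estimate $S=(S_1,S_2)$ of $\theta$ we consider two losses:
$$\ell(S,\theta)=\frac{(S_1-\xi)^2}{\xi^4}\quad\text{(shape loss)},\qquad\ell(S,\theta)=\frac{|S-\theta|^2}{\xi^2(1+\xi^2)}\quad\text{(joint loss)}.$$
Up to its standardization, the joint loss is the one RH use on log-scale. Put
$$\mathrm{MSE}_n(S,\varepsilon)=\sup_{\theta\in\Theta}\ \sup_{\mathcal L(X_i)\in\mathcal U_q(\theta,\varepsilon)}\mathrm E\,\ell(S,\theta),\qquad\mathrm{MSE}_n^*(\varepsilon)=\inf_S\mathrm{MSE}_n(S,\varepsilon),$$
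where the infimum extends over all estimators. We abbreviate
$$\lambda=\lambda(\varepsilon)=-\log(1-\varepsilon),\qquad r_n=\sqrt n\,\lambda,\qquad\Delta_n=\Delta_n(\varepsilon)=\frac{\lambda}{q\log\log r_n}.$$

**Assumption (A).** All radii are at most a fixed $\bar\varepsilon\in(0,1)$. If $q=1$ and the loss involves the scale, then $\bar\varepsilon<1/2$.

The last restriction is needed: at $\varepsilon=1/2$, an equal mixture of two scales lies in the neighborhoods of both.

**Theorem 3.1.** *Assume (A) and $\sqrt n\,\varepsilon_n\to\infty$.*

(a) *For the shape loss and for the joint loss,*
$$\mathrm{MSE}_n^*(\varepsilon_n)=\Big(\frac14+o(1)\Big)\,\Delta_n(\varepsilon_n)^2.$$

(b) *The minimax MSE for $\tau=\log(\beta/\xi)$ eventually lies between two positive constant multiples of $\lambda^2/(\log r_n)^{2q}$.*

By a diagonal argument, (a) also covers the shrinking neighborhoods of RH at large radius. Both the upper and the lower limit in $n$ of $n\,\mathrm{MSE}^*_n(r/\sqrt n)$ equal
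$$(1+o(1))\,\frac{r^2}{(2q\log\log r)^2}\qquad\text{as }r\to\infty.\tag{3.1}$$

Informally, the rate arises as follows. The variable $Y$ of Lemma 2.1 falls into $[0,u]$ with probability about $u^\delta$. The data resolve log-factors only down to $u\approx(\log r_n)^{-q}$. So $Y$ can pass for an error $V$ as in (2.2) as long as $u^\delta\ge1-\varepsilon$, that is, as long as $\delta\le\Delta_n$.

### 3.2 Global Robustness: Breakdown

Estimates with values in $\Theta$ cannot explode, so we measure breakdown by the loss of consistency. By Theorem 3.1, the shape remains estimable at every fixed $\varepsilon<1$. The exact limit is as follows.

**Theorem 3.2.** *For the shape loss, either $q$, and arbitrary $\varepsilon_n\in[0,1)$,*
$$\mathrm{MSE}_n^*(\varepsilon_n)\to0\quad\Longleftrightarrow\quad\log\frac1{1-\varepsilon_n}=o(\log\log n).$$

### 3.3 Efficiency

For unknown radius we use the criterion of Rieder et al. (2008), now with all estimators competing. Let $\underline\varepsilon_n\to0$ with $\sqrt n\,\underline\varepsilon_n\to\infty$, however slowly, and define
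$$\mathrm{eff.ru}_n(S)=\inf_{\underline\varepsilon_n\le\varepsilon\le\bar\varepsilon}\frac{\mathrm{MSE}_n^*(\varepsilon)}{\mathrm{MSE}_n(S,\varepsilon)}.$$

**Theorem 3.3.** *Under (A), for either loss and either $q$, we have $\sup_S\mathrm{eff.ru}_n(S)\to1/4$.*

If smaller radii are included, $1/4$ remains an asymptotic upper bound. We do not claim that it is then attained.

## 4 Estimators

### 4.1 Optimal Estimators

For a law $F$ on $(0,\infty)$ let $\varphi_F(t)=\int x^{it}\,dF(x)$. We use a distance of the type studied by Heathcote (1977):
$$D(F,G)^2=\int|\varphi_F(t)-\varphi_G(t)|^2\,\frac{dt}{\pi(1+t^2)}.$$
Let $\hat F_n$ be the empirical law. Each minimization below is carried out up to $n^{-1/2}$. To make the choice measurable, enumerate a countable dense set of candidates and take the first whose criterion is within $n^{-1/2}$ of the infimum.

**MDE.** Minimize $D(\hat F_n,F)$ over $\theta\in\Theta$ and $F\in\mathcal U_q(\theta,\varepsilon)$, and return $\theta$.

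**TMDE** (tilted, for known radius). Over the same set, minimize
$$D(\hat F_n,F)+\alpha/\sqrt{r_n}.$$
If the minimizer has coordinates $(\check\alpha,\check\tau)$, return the parameter with coordinates $(\check\alpha+\Delta_n/2,\ \check\tau)$. The tilt favors the heaviest tail compatible with the data, and the shift centers the resulting one-sided error.

**PMDE** (penalized, for unknown radius). Minimize
$$D(\hat F_n,F)+n^{-1/4}\lambda(\varepsilon')^{1/2}$$
over $\theta\in\Theta$, $\varepsilon'\in[0,\bar\varepsilon]$ and $F\in\mathcal U_q(\theta,\varepsilon')$, and return $\theta$.

**Proposition 4.1.** *Assume (A).*

(a) *If $\sqrt n\,\varepsilon_n\to\infty$, then $\mathrm{MSE}_n(\mathrm{TMDE},\varepsilon_n)\le(\frac14+o(1))\Delta_n^2$, and TMDE attains the order in Theorem 3.1(b).*

(b) *If $\sqrt n\,\varepsilon_n\to\infty$, then $\mathrm{MSE}_n(\mathrm{PMDE},\varepsilon_n)\le(1+o(1))\Delta_n^2$. If $\sqrt n\,\varepsilon_n$ is bounded, then $\mathrm{MSE}_n(\mathrm{PMDE},\varepsilon_n)=O(1/n)$.*

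### 4.2 Competitor Estimators

An ALE at $\theta$ satisfies $S_n=\theta+n^{-1}\sum_i\psi(X_i)+o_P(n^{-1/2})$ in the ideal model. Its influence function obeys $\mathrm E\psi=0$ and $\mathrm E\psi\Lambda^\top=\mathbb I_2$, where $\Lambda$ is the scores function. With $b=\sup|\psi|$, its asymptotic MSE on full gross error neighborhoods of radius $r/\sqrt n$ is $\mathrm{asMSE}=\mathrm E|\psi|^2+r^2b^2$ (RH, Proposition 3.1).

**Proposition 4.2.** *Let $S_n$ be an ALE at $\theta$ with $b<\infty$, and suppose $\psi(x)$ tends to a vector of length $b$ as $x\to\infty$. Then, for either $q$ and every $r\ge0$,*
$$\liminf_n\ \sup_{\mathcal L(X_i)\in\mathcal U_q(\theta,r/\sqrt n)}n\,\mathrm E|S_n-\theta|^2\ \ge\ \mathrm E|\psi|^2+r^2b^2.$$
*The hypothesis holds for OMSE and RMXE at every $\xi>0$.*

### 4.3 Synopsis of the Theoretical Properties

Let $b_{\min}$ be the value of $b$ for the MBRE. The optimality properties of MBRE and OMSE give
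$$r^2b_{\min}^2\le\mathrm{asMSE}(\mathrm{OMSE})\le(1+r^2)b_{\min}^2.$$
By (3.1) and Proposition 4.2, the factor by which this risk can be reduced under rescaled outliers is therefore
$$(1+o(1))\,\frac{4q^2b_{\min}^2}{\xi^2(1+\xi^2)}\,(\log\log r)^2,\qquad r\to\infty.$$
A larger constant cannot be achieved uniformly on any rectangle $\Theta$. Table 1 evaluates the leading terms at the reference value $\xi=0.7$, using $b_{\min}=3.67$ and $b_{\rm RMXE}=4.44$ from RH.

| estimators | outliers | radius known | radius unknown |
|---|---|---|---|
| OMSE, RMXE | arbitrary or rescaled | $13.5\,r^2$ | $19.7\,r^2$ |
| TMDE, PMDE | rescaled ($q=1$) | $0.183\,r^2/(\log\log r)^2$ | at most $0.731\,r^2/(\log\log r)^2$ |
| TMDE, PMDE | inflated ($q=2$) | $0.046\,r^2/(\log\log r)^2$ | at most $0.183\,r^2/(\log\log r)^2$ |

*Table 1. Leading terms, as $r\to\infty$, of the asymptotic maximal value of $n\,\mathrm E|S-\theta|^2$ at $\xi=0.7$.*

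## 5 Conclusion

For heavy-tailed GPDs, restricting outliers to rescaled observations makes the shape consistently estimable at any fixed contamination rate below one. The price of contamination nevertheless falls only by an iterated logarithm. Up to this factor, the linear growth of the error in RH is already forced by errors of unit, whatever estimator is used.

Our constants are asymptotic in $\log\log r_n$. They do not rank estimators at the values $r=0.5$ and $n=40$ simulated by RH. The estimators of Section 4.1 serve to show that the bounds are sharp, and we have not studied their computation. Shapes $\xi\le0$ are not covered.

## Appendix A Distances between Neighborhoods

In both propositions, $\theta_0,\theta_1\in\Theta$ have coordinates $(\alpha_j,\tau_j)$, and
$$\delta=|\alpha_0-\alpha_1|,\qquad h=|\tau_0-\tau_1|.$$

**Proposition A.1 (close laws).** *There is a constant $C_0\ge4$ with the following property. Let $\alpha_1\le\alpha_0$ and $\tau_1\ge\tau_0$, let $N\ge2$ be an integer, and put $m=\delta+hN^q$. If*
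$$\lambda(\varepsilon_0)\ge q\delta\log N+C_0m\qquad\text{and}\qquad\lambda(\varepsilon_1)\ge4m,$$
*then there are $F_j\in\mathcal U_q(\theta_j,\varepsilon_j)$, $j=0,1$, with*
$$\big|\log(dF_1/dF_0)\big|\le Cm\,2^{-N}.$$

**Proposition A.2 (separation).** *Let $F_j\in\mathcal U_q(\theta_j,\varepsilon)$ and $d=D(F_0,F_1)$. The following hold for all $T\ge T_0$.*

(a) *For every $\varepsilon<1$,*
$$e^{-\lambda}\le(C/T)^{\min(\delta,1/2)}+e^{4T}d.$$

(b) *If $\varepsilon\le\bar\varepsilon<1$, then, with a function $\eta(T)\to0$,*
$$\delta\le\big(1+\eta(T)\big)\frac{\lambda}{q\log T}+e^{6T}d.$$

(c) *If in addition $q=2$ or $\bar\varepsilon<1/2$, then*
$$h\le C\lambda T^{-q}+e^{6T}d.$$

*In (a), $T_0$ and $C$ depend only on $\Theta$. In (b) and (c), $T_0$, $C$ and $\eta$ depend only on $\Theta$ and $\bar\varepsilon$.*

## Appendix B Proofs

**Proof of Lemma 2.1:** The variable $Xe^{-\tau}$ has density $\alpha(1+u)^{-\alpha-1}$, so (a) follows from the beta integral.

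Let $\Psi=\Gamma'/\Gamma$. Gauss's formula reads
$$\Psi(a+z)-\Psi(a)=\int_0^\infty(1-e^{-zy})\frac{e^{-ay}}{1-e^{-y}}\,dy.$$
Hence $\Omega(z)=\int_{\alpha_1}^{\alpha_0}[\Psi(a+z)-\Psi(a)]\,da$, which gives $e^{-\Omega(-it)}=\varphi_{\alpha_1}(t)/\varphi_{\alpha_0}(t)$. Since $1/(1-e^{-y})\le1+1/y$, we have $\int\min(1,y)\,\Pi(dy)<\infty$. So $e^{-\Omega}$ is the Laplace transform of an infinitely divisible $Y\ge0$. This proves (b) and the third bound in (2.1).

The function $\varphi_\alpha$ has no real zeros, and Stirling's formula gives $|\varphi_\alpha(t)|\sim2\pi|t|^\alpha e^{-\pi|t|}/\Gamma(\alpha)$ uniformly on $[a_-,a_+]$. This yields the first bound. For the second, $\Psi(w)-\log w\to0$ as $|w|\to\infty$ in the right half-plane. Thus $\Psi(a+z)-\Psi(a)-\log(1+z)$ is bounded for $\operatorname{Re}z\ge0$ and $a\in[a_-,a_+]$. ∎

**Proof of Proposition 2.2:** The GPD is the mixture of exponential laws whose rate $u$ has the gamma density
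$$p_\alpha(u)=u^{-1}k(\alpha)\,(\beta ue^{1-\beta u})^\alpha,\qquad k(\alpha)=\alpha^\alpha e^{-\alpha}/\Gamma(\alpha).$$
Now $\beta ue^{1-\beta u}\le1$ and $(\log k)'(\alpha)=\log\alpha-\Psi(\alpha)<1/\alpha$. So $p_\alpha(u)/\alpha$ decreases in $\alpha$, and $p_{(1-\varepsilon)\alpha}\ge(1-\varepsilon)p_\alpha$. The difference of the two sides, divided by $\varepsilon$, is the mixing density of $G$. ∎

**Proof of Proposition 4.1:** Let $\theta$, with coordinates $(\alpha,\tau)$, be the true parameter. By convexity, $\bar F=n^{-1}\sum_i\mathcal L(X_i)$ lies in $\mathcal U_q(\theta,\varepsilon_n)$. Put
$$Z=1+\sqrt n\,D(\hat F_n,\bar F).$$
For $p\ge2$, Jensen's inequality bounds $\mathrm E(Z-1)^p$ by $\sup_t\mathrm E|n^{-1/2}\sum_j(X_j^{it}-\mathrm EX_j^{it})|^p$. By Hoeffding's inequality, every moment of $Z$ is therefore bounded uniformly.

The derivative of $\theta$ in $\alpha$ is $-(\xi^2,\xi)$. For an estimate $S$ with coordinates $(\hat\alpha,\hat\tau)$ and $\hat\alpha\in[a_-,a_++1]$, Taylor's formula thus gives
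$$\ell(S,\theta)^{1/2}\le|\hat\alpha-\alpha|+C|\hat\alpha-\alpha|^2+C|\hat\tau-\tau|.\tag{B.1}$$
For the shape loss the last term is absent, and the bounds on $\tau$ below are not needed.

Write $r=r_n$. If $r\to\infty$, we apply Proposition A.2 with $T=(\log r)/24$, so that $e^{6T}=r^{1/4}$ and $\log T\sim\log\log r$. Note that $n^{-1/2}=\lambda/r$. All $o(1)$ terms below are nonrandom and uniform.

(a) Let $\check F$ be the minimizing law and $v=\alpha-\check\alpha$. Comparison with the candidate $(\theta,\bar F)$ gives
$$0\le D(\hat F_n,\check F)\le\lambda Z/r+v/\sqrt r.$$
Consequently
$$v\ge-\lambda Z/\sqrt r,\qquad D(\check F,\bar F)\le2\lambda Z/r+|v|/\sqrt r.$$
Proposition A.2(b) yields
$$|v|\le(1+o(1))\Delta_n+2\lambda Zr^{-3/4}+r^{-1/4}|v|.$$
Absorb the last term on the left, and use $\lambda/\sqrt r=o(\Delta_n)$. We get $-o(1)Z\le v/\Delta_n\le1+o(1)Z$, and so
$$|\check\alpha+\Delta_n/2-\alpha|\le\big(\tfrac12+o(1)Z\big)\Delta_n.$$
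Proposition A.2(c) then gives $|\check\tau-\tau|\le C\lambda Z/(\log r)^q$. This is the asserted order for $\tau$, and it is $o(\Delta_n)Z$. Insert both bounds into (B.1), use $\Delta_n\to0$, square, and take expectations.

(b) Let $\hat\varepsilon$ and $\tilde F$ be the minimizing radius and law, and put $\hat r=\sqrt n\,\lambda(\hat\varepsilon)$. Comparison with $(\theta,\varepsilon_n,\bar F)$ gives
$$\sqrt n\,D(\hat F_n,\tilde F)+\sqrt{\hat r}\le Z+\sqrt r.$$
We apply Proposition A.2 at radius $\varepsilon^*=\max(\varepsilon_n,\hat\varepsilon)\le\bar\varepsilon$, where
$$\sqrt n\,\lambda(\varepsilon^*)\le(\sqrt r+Z)^2,\qquad\sqrt n\,D(\tilde F,\bar F)\le\sqrt r+2Z.$$
For $r\to\infty$ this yields
$$|\hat\alpha-\alpha|\le(1+o(1)Z^2)\Delta_n,\qquad|\hat\tau-\tau|\le o(1)Z^2\Delta_n.$$
For bounded $r$, take $T=T_0$ instead, which bounds both errors by $O(n^{-1/2})Z^2$. In each case (B.1) completes the proof. ∎

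**Proof of Theorem 3.1:** The upper bounds are Proposition 4.1(a).

For the lower bounds, let $P_j=F_j^{\otimes n}$ with $F_j$ from Proposition A.1. The $\chi^2$-divergence of $P_1$ from $P_0$ is at most $\{1+(e^{Cm2^{-N}}-1)^2\}^n-1$. Hence the measure $P_0\wedge P_1$ has mass tending to one, provided
$$\sqrt n\,m\,2^{-N}\to0.\tag{B.2}$$
Minkowski's inequality in $L_2(P_0\wedge P_1)$ then gives, for any estimator $S$ and any two target values $\vartheta_0,\vartheta_1$,
$$\big(\mathrm E_0|S-\vartheta_0|^2\big)^{1/2}+\big(\mathrm E_1|S-\vartheta_1|^2\big)^{1/2}\ge(1-o(1))\,|\vartheta_0-\vartheta_1|.\tag{B.3}$$
Fix $\theta_0$ in the interior of $\Theta$ and take $N=\lceil2\log r_n\rceil$. Since $2\log2>1$, condition (B.2) holds whenever $m\le\lambda$.

(a) Take $\tau_1=\tau_0$ and $\alpha_1=\alpha_0-\delta$ with $\delta=\lambda/(q\log N+C_0)$. Then $\delta\le\Delta_n$ and $\delta\sim\Delta_n\to0$. Moreover,
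$$|\xi_1-\xi_0|\sim\xi_0^2\,\delta,\qquad|\theta_1-\theta_0|\sim\xi_0(1+\xi_0^2)^{1/2}\,\delta.$$
So for either loss, uniformly in $S$,
$$\mathrm{MSE}_n(S,\varepsilon_n)^{1/2}+\mathrm{MSE}_n(S,\varepsilon_n')^{1/2}\ge(1-o(1))\Delta_n(\varepsilon_n)\qquad\text{if }\lambda(\varepsilon_n')\ge4\Delta_n(\varepsilon_n).\tag{B.4}$$
Eventually $\varepsilon_n'=\varepsilon_n$ is allowed, which proves (a).

(b) Take $\delta=0$ and $h=\lambda/(C_0N^q)$, and apply (B.3) to $\tau$. ∎

**Proof of Theorem 3.2:** Suppose $\lambda=o(\log\log n)$. The law selected by MDE is within distance $2Z/\sqrt n$ of $\bar F$. Apply Proposition A.2(a) with $T=(\log n)/16$. Its last term is at most $2Zn^{-1/4}$, which is below $e^{-\lambda}/2$ with probability tending to one, uniformly. On this event,
$$\min\big(|\hat\alpha-\alpha|,\tfrac12\big)\le\frac{\lambda+\log2}{\log(T/C)}\to0.$$
The loss is bounded on $\Theta$, so the maximal MSE tends to zero.

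Conversely, suppose $\lambda\ge c'\log\log n$ along a subsequence, for some $c'>0$. Fix two points of $\Theta$ with $h=0$ and $0<\alpha_0-\alpha_1<c'/q$, and take $N=\lceil\log n\rceil$. Proposition A.1 eventually applies with both radii equal to $\varepsilon_n$. Condition (B.2) holds because $\log2>1/2$. By (B.3), the minimax MSE stays bounded away from zero along the subsequence. ∎

**Proof of Theorem 3.3:** Theorem 3.1 and Proposition 4.1(b) hold along every sequence of radii in $[\underline\varepsilon_n,\bar\varepsilon]$, hence uniformly on this interval. So $\liminf_n\mathrm{eff.ru}_n(\mathrm{PMDE})\ge1/4$.

Conversely, let $\mathrm{eff.ru}_n(S_n)\ge e_0>0$ along a subsequence, and put
$$\varepsilon_n'=\max\{\underline\varepsilon_n,\,4\Delta_n(\bar\varepsilon)\}.$$
Then $\varepsilon_n'\to0$ and $\varepsilon_n'\ge c/\log\log n$. It follows that $\log\log(\sqrt n\,\lambda(\varepsilon_n'))\sim\log\log n$, and hence $\Delta_n(\varepsilon_n')=o(\Delta_n(\bar\varepsilon))$. By Theorem 3.1,
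$$\mathrm{MSE}_n(S_n,\varepsilon_n')\le\mathrm{MSE}_n^*(\varepsilon_n')/e_0=o\big(\Delta_n(\bar\varepsilon)^2\big).$$
Now (B.4) forces
$$\mathrm{MSE}_n(S_n,\bar\varepsilon)\ge(1-o(1))\Delta_n(\bar\varepsilon)^2=(4-o(1))\,\mathrm{MSE}^*_n(\bar\varepsilon).$$
Thus $e_0\le1/4$. ∎

**Proof of Proposition 4.2:** For $v>0$ let $G_v$ be the law of $e^vX^{\rm id}$. Then
$$Q_n=(1-r/\sqrt n)F_\theta+(r/\sqrt n)G_v\in\mathcal U_2(\theta,r/\sqrt n).$$
The density $dG_v/dF_\theta$ is bounded. By Le Cam's third lemma (van der Vaart 1998, Ch. 6), $\sqrt n(S_n-\theta)$ is asymptotically normal under $Q_n^{\otimes n}$, with mean $r\int\psi\,dG_v$ and covariance $\mathrm E\psi\psi^\top$. By Fatou's lemma, the lower limit in question is at least $\mathrm E|\psi|^2+r^2|\int\psi\,dG_v|^2$. Now let $v\to\infty$.

By RH, Proposition 3.2, an OMSE has $\psi=(A\Lambda-a)w$ with $w=\min\{1,b/|A\Lambda-a|\}$, and RMXE is an OMSE for a particular radius. From $\mathrm E\psi=0$ we get $a=A\,\mathrm E[\Lambda w]/\mathrm Ew$. So $\psi$ takes values in the range of $A$, and $\mathrm E\psi\Lambda^\top=\mathbb I_2$ forces $A$ to be nonsingular. As $\Lambda(x)/\log x\to(\xi^{-2},0)^\top$, the function $\psi$ tends to a vector of length $b$. ∎

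### Proofs of the Propositions in Appendix A

**Proof of Proposition A.1:** We replace the small jumps of $Y$, together with the shift $h$, by a finite signed measure with the same first $N$ moments.

*Step 1: moment matching.* Put $u=N^{-q}$, $I_1=[-1,1]$ and $I_2=[0,1]$. For smooth functions $p$ define
$$L(p)=h\,p'(0)+\int_0^u\big(p(y)-p(0)\big)\,\Pi(dy).$$
By (2.1), $\int_0^uy\,\Pi(dy)\le2\delta u$.

Let $p$ be a polynomial of degree at most $N$ with $|p|\le1$ on $I_q$. For $q=1$, Bernstein's inequality states $|p'(y)|\le N/\sqrt{1-y^2}$. For $q=2$, Markov's inequality states $|p'|\le2N^2$ on $[0,1]$. For both, see Borwein and Erdélyi (1995, Sec. 5.1). In either case $|p'|\le2N^q$ on $[0,u]$, whence
$$|L(p)|\le2N^q(h+2\delta u)\le4m.$$
By the theorems of Hahn–Banach and Riesz, there is a signed measure $\kappa=\kappa_+-\kappa_-$ on $I_q$, of total variation at most $4m$, with $\int p\,d\kappa=L(p)$ for all polynomials of degree at most $N$. In particular $\int d\kappa=0$.

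*Step 2: the two laws.* Let $V_0$ be compound Poisson with Lévy measure $\Pi|_{(u,\infty)}+\kappa_+$, and let $V_1$ be compound Poisson with Lévy measure $\kappa_-$. Both are nonnegative if $q=2$.

By (2.1), $\Pi(u,\infty)\le\delta(q\log N+C)$. For suitable $C_0$, the two Lévy measures therefore have masses at most $\lambda(\varepsilon_0)$ and $\lambda(\varepsilon_1)$, so that $P(V_j=0)\ge1-\varepsilon_j$. Let $F_j\in\mathcal U_q(\theta_j,\varepsilon_j)$ be given by (2.2) with $\theta_j$ and $V_j$.

By Lemma 2.1, under $F_j$ the variable $\log X-\tau_0$ has characteristic function $\varphi_{\alpha_0}e^{\chi_j}$, where
$$\chi_0(t)=\int(e^{ity}-1)\,\big(\Pi|_{(u,\infty)}+\kappa_+\big)(dy),\qquad\chi_1(t)=iht+\int(e^{ity}-1)\,(\Pi+\kappa_-)(dy).$$
Write $g=g_{\alpha_0}$ and $G_x(y)=g(x-y)/g(x)$. Since $g'$ is integrable, Fubini's theorem shows that $(\chi_1-\chi_0)\varphi_{\alpha_0}$ is the Fourier transform of
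$$w(x)=g(x)\Big[L(G_x)-\int G_x\,d\kappa\Big].$$

*Step 3: a pointwise bound on $w$.* With $\sigma=e^x/(1+e^x)$ we have
$$G_x(z)=e^{-z}\big(1-\sigma+\sigma e^{-z}\big)^{-\alpha_0-1}.$$
For complex $|z|\le2<\pi$ and $\sigma\in[0,1]$, the number $1-\sigma+\sigma e^{-z}$ ranges over a compact subset of $\mathbb C\setminus(-\infty,0]$. So $G_x$ is holomorphic on this disc and bounded by $C$, uniformly in $x$. By Cauchy's estimate, its $k$th Taylor coefficient is at most $C2^{-k}$ in modulus.

The remainder $R_x$ after degree $N$ hence satisfies $R_x(0)=R_x'(0)=0$ and $|R_x(y)|\le C2^{-N}|y|$ on $[-1,1]$. By Step 1, the Taylor polynomial contributes nothing to $w$. Therefore
$$|w|\le\zeta g,\qquad\zeta=Cm\,2^{-N}.$$

*Step 4: interpolation.* For $s\in[0,1]$, let $M_s$ be the infinitely divisible law with exponent $(1-s)\chi_0+s\chi_1$, and let $f_s=g*M_s>0$. Since $|\chi_j(t)|$ grows at most linearly and $\varphi_{\alpha_0}$ decays exponentially, we may differentiate the Fourier inversion formula in $s$. This gives $\partial_sf_s=w*M_s$, so $|\partial_sf_s|\le\zeta f_s$. Integrating $\partial_s\log f_s$ over $[0,1]$ yields $|\log(f_1/f_0)|\le\zeta$. ∎

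**Proof of Proposition A.2:** By symmetry we may assume $\alpha_1\le\alpha_0$. Let $V_j$ represent $F_j$ as in (2.2), and put $A_j(t)=\mathrm E\,e^{itV_j}$. Define
$$H(t)=\frac{\varphi_{F_0}(t)-\varphi_{F_1}(t)}{\varphi_{\alpha_0}(t)}=e^{it\tau_0}A_0(t)-e^{it\tau_1}A_1(t)e^{-\Omega(-it)},\qquad\rho^2=\int_{-T}^T|H|^2\,dt.$$
By (2.1), $\rho^2\le C(1+T^2)e^{2\pi T}d^2$. So $\rho\le e^{4T}d$ for large $T$.

*Step 1: part (a), and part (b) for $q=1$.* The probability density $k_T(t)=T^{-1}(1-|t|/T)_+$ has a nonnegative Fourier transform, and $\|k_T\|_2\le1$. Hence
$$e^{-\lambda}\le P(V_0=0)\le\int k_TA_0\,dt\le\int k_T(t)\,|e^{-\Omega(-it)}|\,dt+\rho.$$
Put $\delta'=\min(\delta,1/2)$. By (2.1),
$$|e^{-\Omega(-it)}|\le\min(1,C/|t|)^\delta\le(C/|t|)^{\delta'}.$$
Also
$$\int k_T(t)|t|^{-\delta'}dt=\frac{2\,T^{-\delta'}}{(1-\delta')(2-\delta')}\le(e^3/T)^{\delta'}.$$
Thus $e^{-\lambda}\le(C/T)^{\delta'}+\rho$, which proves (a).

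From now on $\varepsilon\le\bar\varepsilon$, so $\lambda$ is bounded. Since $\delta$ and $h$ are bounded on $\Theta$, parts (b) and (c) are trivial unless $e^{6T}d\le C$. We may therefore assume
$$\rho\le Ce^{-2T}.\tag{B.5}$$
Taking logarithms in $e^{-\lambda}-\rho\le(C/T)^{\delta'}$ gives $\delta'\log(T/C)\le\lambda+C\rho$. For large $T$ this forces $\delta'<1/2$, so that
$$\delta\log(T/C)\le\lambda+C\rho.\tag{B.6}$$
This holds for both $q$, and it proves (b) for $q=1$.

*Step 2: part (c) for $q=1$.* Here $\bar\varepsilon<1/2$. Each $A_j(t)$ lies in the disc with center $1-\varepsilon$ and radius $\varepsilon$. So $|A_j|\ge1-2\bar\varepsilon$ and $|\arg A_j|\le\arcsin(\varepsilon/(1-\varepsilon))$. By (2.1), $|\operatorname{Im}\Omega|\le C\delta$. With this constant put
$$\gamma=2\arcsin\frac{\varepsilon}{1-\varepsilon}+C\delta.$$
By (B.6), $\gamma\le C(\lambda+\rho)$, and for large $T$ also $\gamma\le\pi-2c_0$ with a constant $c_0>0$.

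Write $\|x\|$ for the distance from $x$ to $2\pi\mathbb Z$. The angle between the two terms of $H(t)$ is at least $\|th\|-\gamma$. Two complex numbers $z_0,z_1$ at angle $\phi\in[0,\pi]$ satisfy $|z_0-z_1|\ge|z_0|\phi/\pi$. Hence
$$\|th\|\le\gamma+C|H(t)|.\tag{B.7}$$
If $Th>\pi$, then $\|th\|\ge\pi-c_0$ on a subset of $[0,T]$ of measure at least $c_0T/(3\pi)$. There $|H|\ge c_0/C$, which contradicts (B.5) for large $T$. So $Th\le\pi$, and $\|th\|=th$ on $[0,T]$. Averaging (B.7) over this interval gives $Th/2\le\gamma+C\rho\le C(\lambda+\rho)$. This proves (c) for $q=1$.

*Step 3: analytic continuation for $q=2$.* Put $\tau_*=\min(\tau_0,\tau_1)$ and
$$L_0(z)=e^{-z(\tau_0-\tau_*)}\,\mathrm E\,e^{-zV_0},\qquad L_1(z)=e^{-z(\tau_1-\tau_*)}\,\mathrm E\,e^{-zV_1}\,e^{-\Omega(z)}.$$
Since $V_j\ge0$, all factors are holomorphic for $\operatorname{Re}z>0$, continuous up to the imaginary axis, and bounded by one. Moreover $|L_0(it)-L_1(it)|=|H(-t)|$.

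Let $1\le K\le\log T$ and $s=T^2/K\in[T,T^2]$. Comparing each factor with $1$ and using (2.1), we find for $\operatorname{Re}z\ge0$
$$|L_0(z)-L_1(z)|\le h|z|+4\varepsilon+|\Omega(z)|\le h|z|+4\varepsilon+C\delta\big(\log s+|z|/s\big).$$
In this half-plane $|1+z/s|\ge\max(1,|z|/s)$. By (B.6), the function $f(z)=(L_0(z)-L_1(z))/(1+z/s)$ is therefore bounded by
$$M=\min\{2,\ hs+C(\lambda+\rho)\}.$$

A bounded holomorphic function on the half-plane satisfies
$$\log|f(s)|\le\int\log|f(it)|\,P_s(t)\,dt,\qquad P_s(t)=\frac{s}{\pi(s^2+t^2)};$$
see Garnett (1981, Ch. II). The interval $[-T,T]$ has $P_s$-mass $\omega=\frac2\pi\arctan(T/s)\ge T/(2s)$, so that $P_s/\omega\le1$. We apply Jensen's inequality on this interval and $|f|\le M$ outside it, and obtain
$$|f(s)|\le\rho^\omega M^{1-\omega}\le Me^{-\omega T}+e^T\rho.$$
For the last step, distinguish whether $\rho\le Me^{-T}$ or not. Since $\omega T\ge K/2$,
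$$|L_0(s)-L_1(s)|\le2Me^{-K/2}+2e^T\rho.\tag{B.8}$$

*Step 4: parts (b) and (c) for $q=2$.* Each $\mathrm E\,e^{-sV_j}$ lies in $[e^{-\lambda},1]$, and one of the $\tau_j$ equals $\tau_*$. By (2.1) and (B.6),
$$0\le\Omega(s)\le C(\lambda+\rho).\tag{B.9}$$
So $\max_jL_j(s)\ge e^{-\lambda-\Omega(s)}\ge c_1$ for a constant $c_1>0$.

By (B.5), (B.8) and $M\le2$, there is a constant $K_0$ such that both $L_j(s)$ exceed $c_1/2$ for $K\ge K_0$ and large $T$. Then $|\log L_0(s)-\log L_1(s)|\le C|L_0(s)-L_1(s)|$. Writing out the logarithms, we get
$$\big|s(\tau_1-\tau_0)+\Omega(s)\big|\le\lambda+Ce^{-K/2}(hs+\lambda)+Ce^T\rho,\tag{B.10}$$
with $C$ independent of $K$.

First let $K\ge K_0$ be a constant so large that $Ce^{-K/2}\le1/2$. Then (B.9) and (B.10) give
$$hT^2\le C(\lambda+e^T\rho).$$
As $e^T\rho\le e^{5T}d$, this proves (c).

Next take $K=\log T$. The last display shows that now $hs\le C(\lambda+e^T\rho)/\log T$. So (2.1) and (B.10) yield
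$$\delta\,(2\log T-\log\log T-C)\le\Omega(s)\le\Big(1+\frac C{\log T}\Big)\lambda+Ce^T\rho,$$
which proves (b). ∎
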